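# On the Global Convergence of the Stochastic Multi-Objective EM Algorithm for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more components, the Expectation-Maximization (EM) algorithm can stop at a spurious local optimum however well the components are separated. Barazandeh and Razaviyayn proposed penalizing violations of the first moment condition, with a coefficient that is redrawn at every iteration. The evidence for its success was numerical. We determine when this method, with a small random perturbation, works for well-separated, equally weighted mixtures. For almost every configuration of means, the answer is the sign of an explicit number $g$. If $g>0$, a suitable law for the coefficient recovers the means from every initialization in polynomial expected time. If $g<0$, the method can be trapped. We show that $g>0$ for generic mixtures with at most four components, and for any number of affinely independent means whose covariance has condition number below 2. Both thresholds are sharp, for every rule of choosing the coefficients. After whitening, the method recovers all affinely independent means. Finally, every constant coefficient fails on the regular simplex.

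## 1. Introduction

The EM algorithm [1] is the usual way to fit a mixture model. For two equally weighted Gaussians it converges from almost every starting point [2, 3]. For $K\ge3$ components, [4] constructs spurious local maxima of the likelihood. In well-separated mixtures, such points place one center on several clusters and several centers on one cluster [5, 6].

Known remedies change the model or the E-step, or add non-local moves. For example, [7] and [8] fit on the order of $K\log K$ components. In dimension one, [9] proves global convergence of population EM with free weights, and shows that escaping a saddle can take time exponential in the squared separation. An optimal transport E-step is shown in [10] to enforce the first moment condition and to exclude a class of spurious stationary points. For $k$-means, [11] detects misplaced centers and explicitly splits and merges them. None of these works gives a polynomial global guarantee for an EM iteration with exactly $K\geq 3$ components and fixed weights.

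A simpler remedy is proposed in [12]. Its authors observe that at many spurious optima the average of the centers differs from the mean of the data, and they penalize this difference. A fixed penalty produces new spurious optima in their experiments, so they redraw its coefficient at each iteration. They prove stationarity of limit points for a fixed coefficient, and report that the random coefficient succeeds much more often.

In this work, we prove that redrawing the coefficient can give global convergence for every $K$ (Theorem 1), including on instances where every constant coefficient fails (Theorem 5). We also identify, up to a null set, the configurations on which it does so (Theorems 1 and 3), and obtain two sharp thresholds (Theorems 2 and 4). The coefficient acts as a threshold on the total responsibility of a center. A relatively large value releases one spare center. A smaller value lets that center travel until the first moment condition holds. The value zero drops it onto a new cluster.

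Our results need a large polynomial separation, and Theorem 1 uses a perturbation that lies between the cluster radius and the distance between means. Such data are easy to cluster by other methods, but they are also where EM is known to fail. We treat finite samples, as in the experiments of [12]. Population EM with unbounded Gaussian tails is not covered, and no exponent has been optimized.

## 2. Problem Formulation

Let $\theta_1,\dots,\theta_K\in\mathbb R^d$, $K\ge3$, be the distinct true means. After translating and rescaling, $\sum_j\theta_j=0$ and $|\theta_i-\theta_j|\le1$. The symbol $\mathbb E$ denotes the average over the data.

The data are *$\rho$-clustered* if they lie in the balls of radius $\rho$ around the $\theta_j$, and each ball has mass within $\rho/K$ of $1/K$. Then $|\mathbb Ex|\le2\rho$. By the Chernoff and Gaussian tail bounds, $n$ samples from an equally weighted Gaussian mixture with covariance $\sigma^2I$ are $\rho$-clustered with probability at least $1-\delta$ if
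$$n\ge 3K\rho^{-2}\log(4K/\delta),\qquad \sigma\big(\sqrt d+\sqrt{2\log(2n/\delta)}\big)\le\rho .$$
For components with independent Laplacian coordinates of scale $b$, the second condition becomes $b\sqrt d\log(2nd/\delta)\le\rho$.

Fix $0<\sigma\le\rho$. For centers $\mu_1,\dots,\mu_K$ with average $\bar\mu$, define
$$w_k(x)=\frac{e^{-|x-\mu_k|^2/2\sigma^2}}{\sum_l e^{-|x-\mu_l|^2/2\sigma^2}},\qquad \pi_k=\mathbb E\,w_k(x),\qquad m_k=\frac{\mathbb E[x\,w_k(x)]}{\pi_k}.$$
We study the iteration
$$\mu_k^{t+1}=(1-\beta_k)\,m_k+\beta_k\,(\mu_k^t-\bar\mu^t+\mathbb Ex)+\xi_k^t,\qquad \beta_k=\frac{K\lambda_t}{K\lambda_t+\pi_k},\tag{1}$$
where the $\xi_k^t$ are independent and uniform in the ball of radius $\varepsilon$.

For $\varepsilon=0$, this is the update of [12] with coefficient $\lambda_t\ge0$. If also $\lambda_t=0$, it is EM. The perturbation is the standard device for leaving saddle points [13]. It is needed in any statement about all initializations, since equal centers otherwise stay equal.

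Cluster $j$ is *owned* by the center nearest to $\theta_j$, with ties broken by index. A center that owns nothing is *idle*. Grouping the clusters by owner gives a partition $P_t$ of $\{1,\dots,K\}$. The *lags* of center $k$ are
$$h_{kj}=|\theta_j-\mu_k|^2-\min_l|\theta_j-\mu_l|^2,\qquad h_k=\min_jh_{kj}.$$
For a nonempty set $S$, let $c_S$ be the centroid of $\{\theta_j:j\in S\}$, and put $\Delta=\min_{S\ne S'}|c_S-c_{S'}|$. Given a partition, write $r_j=|\theta_j-c_S|^2$, where $S$ is the set containing $j$.

The next definition encodes the spurious optima described in [5, 6]. A *pattern* is a partition, not consisting only of singletons, with $n_S\ge1$ centers placed at each centroid $c_S$. We require $\sum_Sn_S=K$, and $n_S=1$ whenever $|S|\ge2$. Sets with $|S|\ge2$ are *merged*, and singletons $\{e\}$ with $n_e\ge2$ are *crowded*. The first moment residual is
$$v=-\sum_Sn_Sc_S=\sum_S(|S|-n_S)\,c_S,\qquad |v|\le K.$$
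The *score* of the pattern is the largest of the numbers
$$r_j-|\theta_j-c_S|^2\qquad(S\text{ in the partition},\ j\notin S),\tag{2}$$
$$r_j+|v|^2-|\theta_e+v-\theta_j|^2\qquad(e\text{ crowded},\ j\ne e).\tag{3}$$
We define **$g$ as the smallest score of any pattern**.

If (2) is positive, a cluster prefers another centroid. If (3) is positive, a spare center moved from $\theta_e$ to $\theta_e+v$, which restores the first moment condition, prefers cluster $j$ to cluster $e$. Note that (3) equals
$$2\langle v,\theta_j-\theta_e\rangle+\big(r_j-|\theta_j-\theta_e|^2\big).\tag{4}$$
Both (2) and (3) are nonzero polynomials in the means. In (4), for instance, the coefficient of $|\theta_e|^2$ is $2n_e-3$. Hence $g\ne0$ and $\Delta>0$ for almost every configuration.

Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. Stochastic EM for the case of $g>0$

Assume $\Delta,g>0$. Fix
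$$0<\omega\le\min(\Delta,g),\qquad 0<\varepsilon\le\big(\omega/(Kd)\big)^C,\qquad \sigma\le\rho=\varepsilon^4,\tag{5}$$
and put
$$\eta=\varepsilon^3,\qquad N=\lceil K\log(1/\varepsilon)\rceil,\qquad p=\frac1{4N},\qquad T=\lceil C_1dK^6N^5\omega^{-3}\rceil.$$
The absolute constant $C_1$ is fixed in the proof of Theorem 1. The absolute constant $C$ is then taken so large that every product of powers of $K,d,T,1/\omega$ used below is much smaller than $\varepsilon^{-1/2}$.

> **Algorithm 1: Perturbed stochastic multi-objective EM**
>
> **Input:** arbitrary centers $\mu^0$. **For** $t=0,1,\dots$:
>
> 1. Independently of the past, draw $\tau_t$:
>    - with probability $p$, $\tau_t=\infty$ (a *plain* step);
>    - with probability $p$, $\tau_t$ is uniform on $[\eta,\varepsilon^2]$;
>    - otherwise, $\tau_t=5\varepsilon^2$.
> 2. Apply (1) with $\lambda_t=K^{-1}e^{-\tau_t/2\sigma^2}$.

The analysis rests on five lemmas. The first quantifies the classical small-variance limit of EM, and it also covers idle centers.

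**Lemma 1.** *Let the data be $\rho$-clustered with $\sigma\le\rho\le c/K$, for a small absolute constant $c$. Let $|\mu_k|\le B$ for all $k$, where $B\ge1$.*

*(a) $|2\sigma^2\log(1/\pi_k)-h_k|\le5B\rho$.*

*(b) If $h_{ki}\ge h_{kj}+20B\rho$ for all $i\ne j$, then $|m_k-\theta_j|\le5\rho$.*

*(c) Let $S\neq\emptyset$. If $h_{lj}\ge20B\rho$ for all $j\in S$ and $l\ne k$, and $h_{kj}\ge20B\rho$ for all $j\notin S$, then $|m_k-c_S|\le5\rho$.*

**Proof.** For $x$ in cluster $j$, replacing $x$ by $\theta_j$ changes $|x-\mu_k|^2-|x-\mu_l|^2$ by at most $4B\rho$. Hence
$$K^{-1}e^{-(h_{kj}+4B\rho)/2\sigma^2}\le w_k(x)\le e^{-(h_{kj}-4B\rho)/2\sigma^2}.$$
Each cluster has mass at least $1/(2K)$, and $2\sigma^2\log(2K^2)\le\rho$. This gives (a).

Let $\nu=e^{-5/\rho}$. In (b), the other clusters together contribute at most $\nu$ times as much to $\pi_k$ as cluster $j$ does, and the bound follows.

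In (c), $w_k\ge1-K\nu$ on the clusters in $S$, and $w_k\le\nu$ elsewhere. So $m_k$ is within $O(K^2\nu)\le\rho$ of the mean of those clusters. That mean is within $\rho+2\rho/(1-\rho)\le4\rho$ of $c_S$. ∎

In Lemmas 2–5, step 0 is plain and all times lie in $[1,T]$. A time $t$ is *regular* if both of the following hold:

- For all $j$ and $k\ne l$, the number $|\theta_j-\mu_k^t|^2-|\theta_j-\mu_l^t|^2$ differs by at least $\eta$ from both $0$ and $\tau_t$.
- For every idle $k$ and all $i\ne j$, we have $|h_{ki}-h_{kj}|\ge\eta$.

**Lemma 2.** *With probability at least $3/4$, all times in $[1,T]$ are regular. At a regular time, $\mu_k^{t+1}=y_k+\xi_k^t+O(\rho)$, where the target $y_k$ is:*

- *$c_S$, if $k$ owns the set $S$;*
- *$\theta_j$ with $j=\arg\min_ih_{ki}$, if $k$ is idle and $h_k<\tau_t$ (the center **jumps**);*
- *$\mu_k^t-\bar\mu^t$, if $k$ is idle and $h_k>\tau_t$ (the center **drifts**).*

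*In particular, $|\mu_k^{t+1}-y_k|\le2\varepsilon$.*

**Proof.** Condition on $\tau_t$ and on all earlier randomness except $\xi_k^{t-1}$. Then $\mu_k^t$ is uniform in a ball of radius $\varepsilon$. Suppose a set meets every line of some fixed direction in length at most $\ell$. Its probability is at most $\ell\sqrt d/\varepsilon$, because the volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$.

A failure of the first kind places $\mu_k^t$ in a spherical shell with $\ell=O(\sqrt\eta)$. A failure of the second kind places it in a slab with $\ell\le\eta/\Delta$. The total failure probability is therefore $O(TK^3\sqrt{d\varepsilon})\le1/4$.

After a plain step, all centers are within $\varepsilon$ of the convex hull of the data. Subtracting $\bar\mu$ is an orthogonal projection of $\mathbb R^{Kd}$, so each step increases the norm of $(\mu_k-\mathbb Ex)_k$ by $O(\sqrt K)$ at most. Thus Lemma 1 applies with $B=O(\sqrt K\,T)$, and $20B\rho\le\eta$.

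By Lemma 1(a), the quantity $2\sigma^2\log\frac{\beta_k}{1-\beta_k}$ is within $5B\rho$ of $h_k-\tau_t$. Also $|h_k-\tau_t|\ge\eta$. Hence $\beta_k\le e^{-7B/\rho}$ if $h_k<\tau_t$, and $1-\beta_k\le e^{-7B/\rho}$ otherwise. Lemma 1(b) and (c) identify $m_k$ in the first case. ∎

In Lemmas 3–5, the deterministic conclusions assume that all times are regular. Our first potential is the $k$-means cost $W_t=\sum_jr_j$ of $P_t$, which lies in $[0,K]$. The gain from relocating a center, in part (a) below, is also the measure of progress in [11].

**Lemma 3.** *(a) $W_{t+1}\le W_t+4K\varepsilon^2$. If a center jumps to a cluster in a merged set of $P_t$, then $W_{t+1}\le W_t-\Delta^2/2$.*

*(b) If $P_{t+1}\ne P_t$ and step $t+1$ is plain, then $W_{t+2}\le W_t-\Delta^2/50$.*

**Proof.** We use the identity
$$\sum_{j\in S}|\theta_j-y|^2=\sum_{j\in S}|\theta_j-c_S|^2+|S|\,|y-c_S|^2.\tag{6}$$
Let $o(j)$ be the owner of $j$ at time $t$. By (6) and Lemma 2,
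$$W_{t+1}\le\sum_j\min_k|\theta_j-\mu_k^{t+1}|^2\le\sum_j|\theta_j-\mu_{o(j)}^{t+1}|^2\le W_t+4K\varepsilon^2.\tag{7}$$
Suppose a center jumps to $\theta_j$ with $j$ in a merged set. The $j$th term of the second sum is at least $(\Delta-2\varepsilon)^2$, and that of the first is at most $4\varepsilon^2$. This proves (a).

Suppose (b) fails. By (a), the total slack in (7) is then at most $\Delta^2/25$. The first inequality in (7) shows that every owner at time $t+1$ is within $\Delta/5$ of the centroid of its set. The second shows that every owner from time $t$ has lag at most $\Delta^2/25$ at time $t+1$.

Take $S\in P_t\setminus P_{t+1}$, and let $k$ be its owner at time $t$. Since $|\mu_k^{t+1}-c_S|\le2\varepsilon$, center $k$ cannot own a different set, so it is idle. It therefore jumps to some $\theta_j$ with $h_{kj}\le\Delta^2/25$.

If $\{j\}\in P_{t+1}$, then $|\theta_j-\mu_k^{t+1}|^2\le2\Delta^2/25$. This forces $S=\{j\}$, contrary to the choice of $S$. So $j$ lies in a merged set, and (a) contradicts the failure of (b). ∎

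While the partition stays the same, $W_t$ is constant and a second potential is needed. For a partition $P$ with set of centroids $\mathcal C$, define
$$\Psi_t=\sum_k\operatorname{dist}(\mu_k^t,\mathcal C)+\Big|\sum_k\mu_k^t\Big|.$$

**Lemma 4.** *Suppose $P_{t-1}=P_t=P_{t+1}=P$. Then the following hold at time $t$.*

*(a) Every owner is within $2\varepsilon$ of its centroid, and $h_k\le\operatorname{dist}(\mu_k,\mathcal C)^2$ for every $k$.*

*(b) If $k$ does not drift, then $y_k\in\mathcal C$ and $|\mu_k-y_k|^2\le h_k+4\varepsilon^2$. All jumps go to singletons of $P$.*

*(c) $\Psi_{t+1}\le\Psi_t+O(K\varepsilon)$.*

**Proof.** The previous owner of $S$ is within $2\varepsilon$ of $c_S$. The current owner is at least as close to every $\theta_j$ with $j\in S$, so by (6) it is also within $2\varepsilon$ of $c_S$. Averaging $h_{kj}$ over $j\in S$ and using (6) gives $h_k\le|\mu_k-c_S|^2$. This proves (a).

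Since $W_{t+1}=W_t$, Lemma 3(a) excludes jumps into merged sets. For a jump to a singleton $\{f\}$, part (a) gives $h_k=h_{kf}\ge|\mu_k-\theta_f|^2-4\varepsilon^2$. For owners, (b) follows directly from (a).

For (c), let $I$ be the set of drifting centers and let $R=\sum_k\mu_k^t$. Up to errors $O(K\varepsilon)$, we have
$$\sum_k\operatorname{dist}(\mu_k^{t+1},\mathcal C)\le\sum_{k\in I}\operatorname{dist}(\mu_k^t,\mathcal C)+\frac{|I|}K|R|,$$
$$\Big|\sum_k\mu_k^{t+1}\Big|\le\Big(1-\frac{|I|}K\Big)|R|+\sum_{k\notin I}|y_k-\mu_k^t|.$$
By (a) and (b), $|y_k-\mu_k^t|\le\operatorname{dist}(\mu_k^t,\mathcal C)+2\varepsilon$ for $k\notin I$. Adding the two inequalities proves (c). ∎

Thus no value of $\tau_t$ undoes earlier progress. The next lemma gives a sequence of values that makes progress.

**Lemma 5.** *Let $t'=t+N+3$. There is an event, determined by time $t'$, whose probability given the history up to time $t$ is at least $q=p^3/(8dK^3)$, with the following property. If it occurs and $P_{t-1}=\dots=P_{t'}$ has a merged set, then*
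$$\Psi_{t'}\le\min(\Psi_t,K)-\frac{\omega}{8K}.$$

We call the block of steps $t,\dots,t'-1$ *lucky* when this event occurs.

**Proof.** *Step 1: choice of a center.* Suppose step $t$ is plain and the partition is constant as stated. By Lemma 4(b), the targets $b_1,\dots,b_K$ of step $t$ form a pattern. Let $v$ be its residual. Then $\Psi_{t+1}=|v|+O(K\varepsilon)$, so
$$|v|\le\min(\Psi_t,K)+O(K\varepsilon).\tag{8}$$
By Lemma 4(a), every number in (2) is at most $O(\varepsilon)$. Since the score is at least $\omega$, the number (3) is at least $\omega$ for some crowded $e$ and some $j$. By (4), $|v|\ge\omega/3$.

Choose two centers $k^*$ and $l^*$ with target $\theta_e$. These choices depend only on $\mu^t$. When $\mu^t$ does not produce such a pattern, take $k^*=1$ and $l^*=2$.

*Step 2: the event.* Let $X_1\le\dots\le X_K$ be the ordered values of $|\xi_k^t|^2$. We require that:

- steps $t$ and $t'-1$ are plain;
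- $|\xi_{k^*}^t|^2=X_K$ and $|\xi_{l^*}^t|^2=X_1$;
- $X_{K-1}-X_1+\eta\le\tau_{t+1}\le X_K-X_1-\eta$;
- the other $N$ steps have $\tau=5\varepsilon^2$.

Each $|\xi_k^t|^2$ is distributed as $\varepsilon^2U^{2/d}$ with $U$ uniform on $[0,1]$. For uniform order statistics, $U_{(K)}$ and $U_{(K-1)}/U_{(K)}$ are independent and distributed as $U^{1/K}$ and $U^{1/(K-1)}$. So $X_K-X_{K-1}$ has mean
$$\varepsilon^2\,\frac{dK}{dK+2}\cdot\frac{2}{d(K-1)+2}\ge\frac{\varepsilon^2}{2dK}.$$
The ranks are independent of the ordered values. The event therefore has probability at least
$$p^3K^{-2}\Big(\frac1{2dK}-2\varepsilon\Big)(1-2p)^N\ge q.$$

*Step 3: exactly one center is released.* At time $t+1$ we have $|\mu_k-b_k|^2=|\xi_k^t|^2+O(\rho)$. Every idle $k\ne k^*$ sits at a singleton and has $h_k\le X_{K-1}-X_1+O(\rho)<\tau_{t+1}$, so it does not drift.

By Lemma 4(a) and (b), a center within $2\varepsilon$ of $b_k$ that does not drift has target $b_k$. Since $h_{k^*e}\ge X_K-X_1-O(\rho)>\tau_{t+1}$, center $k^*$ neither owns $e$ nor jumps to it. Hence $k^*$ drifts.

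In the remaining steps, a center within $2\varepsilon$ of $b_k$ has $h_k\le4\varepsilon^2<\tau$. So every $k\ne k^*$ stays within $2\varepsilon$ of $b_k$. Each drift then multiplies $\mu_{k^*}-(\theta_e+v)$ by $1-1/K$, up to $O(\varepsilon)$. After $i$ consecutive drifts,
$$\mu_{k^*}=\theta_e+s_iv+O(K\varepsilon),\qquad s_i=1-(1-1/K)^i,$$
$$\Psi=\operatorname{dist}(\mu_{k^*},\mathcal C)+(1-s_i)|v|+O(K\varepsilon).$$

*Step 4: the potential decreases.* There are two cases.

Case 1) Center $k^*$ first fails to drift at a step with $\tau=5\varepsilon^2$. By Lemma 4(b), it is then within $3\varepsilon$ of a centroid. This centroid is not $\theta_e$, because $s_i|v|\ge\omega/(3K)$. Hence $s_i|v|\ge\Delta-O(K\varepsilon)$, and $\Psi\le|v|-\Delta+O(K\varepsilon)$.

Case 2) It drifts $N+1$ times. Then $1-s_i\le\varepsilon$. It does not drift at the final plain step, so Lemma 4(a) and (b) give
$$\operatorname{dist}(\mu_{k^*},\mathcal C)^2\le h_{k^*j}+4\varepsilon^2=|\theta_e+v-\theta_j|^2-r_j+O(K^2\varepsilon)\le|v|^2-\frac\omega2 .$$
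Since $|v|\le K$, we get $\Psi\le|v|-\omega/(4K)+O(K\varepsilon)$.

In both cases, Lemma 4(c) and (8) finish the proof. ∎

**Theorem 1.** *Assume $\Delta,g>0$ and (5), and let the data be $\rho$-clustered. From every initialization, Algorithm 1 almost surely reaches a state in which, after relabeling, $|\mu_k-\theta_k|\le2\varepsilon$ for all $k$. These inequalities then hold forever. The expected number of iterations needed is*
$$O\big(dK^{11}\omega^{-3}\log^5(1/\varepsilon)\big).$$
*From such a state, one unperturbed EM step returns the means of the $K$ data clusters up to an error $O(Ke^{-\Delta^2/4\sigma^2})$.*

The output is therefore as accurate as if the labels were known, up to an exponentially small term.

**Proof.** Suppose $|\mu_k-\theta_k|\le2\varepsilon$ for all $k$. Then $h_{kj}\ge0.9\Delta^2$ for $j\ne k$. Since $\tau_t\ge\eta$, Lemma 1 gives $|\mu_k^{t+1}-\theta_k|\le\varepsilon+O(\rho)\le 2\varepsilon$. Moreover $w_k\le e^{-\Delta^2/4\sigma^2}$ outside cluster $k$, which gives the last claim.

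It remains to bound the time needed to reach such a state. Suppose first that step 0 is plain, and put $M=\lceil16K^2/\omega\rceil$. Divide the subsequent steps into windows. Each window consists of one step, then $\lceil2M/q\rceil$ blocks of $N+3$ steps, then one more step.

In a given window, let $\zeta$ be the first time at which the partition changes or the $M$th lucky block is completed. Call the window *successful* if $\zeta$ occurs by the end of the last block and step $\zeta$ is plain. By Lemma 5 and Markov's inequality, the first requirement has conditional probability at least $1/2$. Since $\zeta$ is a stopping time, each window is successful with conditional probability at least $p/2$.

Let $M'=\lceil100K/\omega^2\rceil$. By Markov's inequality, with probability at least $3/4$ there are $M'$ successes among the first $8M'/p$ windows. Choose $C_1$ so that these windows end before time $T$. By Lemma 2, with probability at least $1/2$ this happens and all times are regular.

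On this event, suppose that every $P_t$ with $1\le t\le T$ has a merged set. By Lemmas 4(c) and 5, $M$ lucky blocks with no change of partition would give $\Psi\le K-2K+O(TK\varepsilon)<0$. So in every successful window the partition changes at time $\zeta$. Lemma 3 then gives
$$W_T\le K-M'\Delta^2/50+4TK\varepsilon^2<0,$$
which is impossible. Hence some $P_t$ consists of singletons, and by Lemma 2 the next state is as required.

From any state, we may wait for a plain step, which takes $1/p$ steps on average, and then apply this argument. Each attempt succeeds with conditional probability at least $1/2$, so the expected time is $O(T)$. ∎

We now give conditions under which $g>0$. For affinely independent means, let $\alpha$ and $\kappa\alpha$ be the smallest and largest nonzero eigenvalues of $\sum_j\theta_j\theta_j^\top$. Thus
$$\alpha|z|^2\le\Big|\sum_jz_j\theta_j\Big|^2\le\kappa\alpha|z|^2\qquad\text{whenever }\sum_jz_j=0.\tag{9}$$

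**Theorem 2.** *(a) If $K\le4$, then $g\ge\Delta^2$.*

*(b) If the means are affinely independent, then $\Delta\ge\sqrt\alpha/K$ and $g\ge\frac32\alpha(2-\kappa)$. In particular, Theorem 1 applies for every $K$ when $\kappa<2$.*

Part (a) covers the three-component configuration of [4], once it is sufficiently separated.

**Proof.** By (6), the average of (3) over $j$ in a merged set $S$ is
$$2\langle v,c_S-\theta_e\rangle-|c_S-\theta_e|^2.\tag{10}$$
If $K\le4$, a pattern has exactly one merged set and one crowded singleton. So $v=(|S|-1)(c_S-\theta_e)$, and (10) is at least $\Delta^2$.

For (b), let $S$ range over merged sets and $e$ over crowded singletons. Put $L=\sum_S(|S|-1)=\sum_e(n_e-1)$. Average (10) with the weights $(|S|-1)(n_e-1)/L^2$. The first term averages to $2|v|^2/L$. By (9),
$$|v|^2\ge\alpha\Big(\sum_S\frac{(|S|-1)^2}{|S|}+\sum_e(n_e-1)^2\Big)\ge\frac32\alpha L,\qquad |c_S-\theta_e|^2\le\frac32\kappa\alpha .$$
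So the score is at least $3\alpha-\frac32\kappa\alpha$. Finally, for $S\neq S'$ the coefficient vector of $c_S-c_{S'}$ has an entry of absolute value at least $1/K$. The bound on $\Delta$ follows from (9). ∎

Whitening, a standard preprocessing step for mixtures [14], removes the restriction on $\kappa$.

**Corollary 1.** *Let the means be affinely independent, and let the data be $\rho$-clustered with $\rho\le\alpha K^{-C'}$, for a large absolute constant $C'$. Project the data onto their top $K-1$ principal components and transform their covariance to $I/(4K)$. Then Algorithm 1, with $\varepsilon$ and $\sigma$ depending only on $K$, recovers the clusters from every initialization in $O(K^{12}\log^5K)$ expected iterations.*

**Proof.** The covariance of the data is $K^{-1}\sum_j\theta_j\theta_j^\top+O(\rho)$ in operator norm. So the linear map $A$ that we apply satisfies $\|A\|^2\le1/(2\alpha)$, and
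$$\sum_j(A\theta_j)(A\theta_j)^\top=I/4+O(K\rho/\alpha).$$
The new means have diameter at most 1, smallest eigenvalue at least $1/5$, and condition number at most $3/2$. The new data are $(\rho/\sqrt\alpha)$-clustered. Apply Theorems 1 and 2 with $d=K-1$, $\omega=1/(3K)$, $\varepsilon=(3K^3)^{-C}$ and $\sigma=\varepsilon^4$. ∎

## 4. Stochastic EM for the case of $g<0$

From now on (5) is not assumed. The coefficients $\lambda_t$ may be chosen by any rule, including a random or adaptive one. A superscript $+$ denotes the next iterate.

Given points $b_1,\dots,b_K$, put $v=-\sum_kb_k$. Substitution in (1) shows that
$$\mu_k=b_k+s_kv+z_k+\mathbb Ex,$$
where $s_k=0$ initially and
$$s_k^+=\beta_ku_k,\qquad u_k=s_k+\frac1K\Big(1-\sum_ls_l\Big),\tag{11}$$
$$z_k^+=\beta_k(z_k-\bar z)+(1-\beta_k)f_k+\xi_k,\qquad f_k=m_k-b_k-\mathbb Ex.\tag{12}$$
By induction, $0\le s_k\le u_k$ and $\sum_ku_k=1$. The next lemma controls the errors $z_k$.

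**Lemma 6.** *Let $D=\max_{k,l}|z_k-z_l|$. If $|f_k|\le7\rho$ for all $k$, then*
$$D^+\le\max(D,7K\rho)+2\varepsilon,\qquad |z_k^+|\le\max(D,7\rho)+\varepsilon .$$
*If $\lambda_t=0$, the same bounds hold with $D$ replaced by $0$ on the right.*

**Proof.** Project onto a unit vector. The projections of $z_k-\bar z$ sum to zero, and their range is an interval $[-a,a']$ with $a+a'\le D$. Before $\xi_k$ is added, the projections of $z_k^+$ lie in $[-\max(a,7\rho),\max(a',7\rho)]$.

If $a,a'\ge7\rho$, this interval has length at most $D$. If $a<7\rho$, then $a'\le7(K-1)\rho$, and the length is at most $7K\rho$. The case $a'<7\rho$ is symmetric. The other claims are immediate from (12). ∎

**Theorem 3.** *Let a pattern with partition $P$, positions $b_1,\dots,b_K$ and residual $v$ have score $-G<0$. Put $\lambda_*=G/(40K^4)$, or $\lambda_*=\infty$ if $|v|\le G/20$. There is $c_0>0$, depending on the means, with the following property. Suppose $\rho,\varepsilon\le c_0$, $|\mu_k^0-b_k|\le c_0$ for all $k$, and $\lambda_t\le\lambda_*$ for all $t$.*

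- *If $\varepsilon=0$, then $P_t=P$ for all $t$.*
- *If $\varepsilon>0$, then $P_t=P$ as long as there has been no run of more than $c_0/\varepsilon$ consecutive positive coefficients.*

For small $\varepsilon$ and $\sigma\le\varepsilon^4$, the coefficients of Algorithm 1 are below $\lambda_*$. The probability that it escapes within $t$ steps is then at most $te^{-c_0p/\varepsilon}$. Thus, outside a null set of configurations, the conclusion of Theorem 1 holds exactly when $g>0$.

**Proof.** Call the set of $P$ at whose centroid center $k$ is placed its *home*. We show by induction on $t$ that
$$\text{every set of }P\text{ is the home of some }k\text{ with }s_k|v|\le G/20,\tag{13}$$
and that $|f_k|\le7\rho$ for all $k$. Initially (13) holds.

By Lemma 6 applied to the earlier steps, $|z_k|=O(Kc_0)$. Omitting $z_k+\mathbb Ex$ therefore changes squared distances by $O(K^2c_0)$, which we make smaller than $G/100$. Note that $G\le1$. With this term omitted, we have three bounds.

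1. By (13), $\min_l|\theta_j-\mu_l|^2\le r_j+0.11G$ for every $j$.
2. If the home of $k$ is not crowded and $j$ lies outside it, then (2) and (13) give $|\theta_j-\mu_k|^2\ge r_j+0.9G$.
3. If the home of $k$ is a crowded $\{e\}$ and $j\ne e$, then $|\theta_j-\mu_k|^2\ge r_j+G+|\theta_e-\mu_k|^2$. Indeed, $|\theta_e+sv-\theta_j|^2-s^2|v|^2-r_j$ is affine in $s$. It is at least $G$ at $s=0$ by (2), and at $s=1$ by (3).

So $h_{kj}\ge0.7G$ whenever $j$ is outside the home of $k$, and $h_{kj}\ge h_{ke}+0.7G$ in the third situation. Hence $P_t=P$. Lemma 1(b) and (c), with $B=K+2$, give $|m_k-b_k|\le5\rho$, so $|f_k|\le7\rho$.

It remains to check (13) at the next time. This is automatic if $|v|\le G/20$. Otherwise, the centers with a given home have total responsibility at least $1/(2K)$. One of them has $\pi_k\ge1/(2K^2)$, and so $s_k^+|v|\le K\beta_k\le2K^4\lambda_*=G/20$. ∎

**Theorem 4.** *The conclusion of Theorem 3 holds with $\lambda_*=\infty$, for a suitable pattern, in each of the following cases:*

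*(a) an open set of configurations with $K=5$, in any dimension;*

*(b) for each $\kappa>2$, some affinely independent configuration with condition number $\kappa$.*

Thus neither threshold in Theorem 2 can be improved by a different choice of coefficients.

**Proof.** (a) Take five equally spaced points on a line. Merge the first two, merge the last two, and put three centers at the middle point. Then $v=0$ and the score is negative. By continuity, $|v|\le G/20$ for all nearby configurations.

(b) Let $K$ be a large multiple of 3. Use the pattern with $K/3$ merged pairs and $K/3$ singletons, each singleton having two centers. Define $a\in\mathbb R^K$ by $a_j=1/2$ on the pairs and $a_j=-1$ on the singletons. Then $\sum_ja_j=0$, $|a|^2=K/2$, and $v=\sum_ja_j\theta_j$.

Choose centered means in $\mathbb R^{K-1}$ such that, for all $y$ with $\sum_jy_j=0$,
$$\Big|\sum_jy_j\theta_j\Big|^2=\kappa|y|^2-(\kappa-1)\frac{\langle y,a\rangle^2}{|a|^2}.$$
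Their condition number is $\kappa$. Moreover $|v|^2=K/2$ and $\langle v,\theta_j-\theta_e\rangle=a_j-a_e$.

Up to errors $O(\kappa/K)$, the numbers (2) are at most $-\kappa$. By (4), the numbers (3) are $3-3\kappa/2$ for $j$ in a pair, and $-2\kappa$ otherwise. Now rescale by $(2\kappa)^{-1/2}$ to make the diameter 1. Since $\kappa>2$, the value $G$ stays bounded away from zero as $K$ grows, while $|v|=O(\sqrt K)$. Fix $K$ with $11|v|/K\le G/20$.

The proof of Theorem 3 now applies if we maintain, in the same induction, that every home has a center with $u_k\le11/K$. All centers have $\pi_l\le2.1/K$. In a given home, the center $k$ with the largest responsibility has $\pi_k\ge0.45/K$. Put $\chi=1-\beta_k$. Then $1-\beta_l\le5\chi$ for every $l$, and (11) gives
$$u_l^+=\beta_lu_l+\frac1K\sum_i(1-\beta_i)u_i\le\beta_lu_l+\frac{5\chi}K .$$
For the center of a merged pair, this preserves $u_k\le5/K$.

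For the two centers of a singleton, with values $u$ and $u'$, define
$$V=\min\Big\{u+\frac1K,\ u'+\frac1K,\ \frac{u+u'}2\Big\}\ \ge\ \min(u,u').$$

Case 1) $|u-u'|\ge2/K$, say $u<u'$. Then $V=u+1/K$. The corresponding values of $s$ also differ by at least $2/K$. For small $c_0$, Lemma 1(a) shows that the first center has the larger responsibility. So $V^+\le(1-\chi)V+6\chi/K$.

Case 2) $|u-u'|<2/K$. Then $V=(u+u')/2$, and both values exceed $V-1/K$. So
$$V^+\le V-\frac\chi2\Big(V-\frac1K\Big)+\frac{5\chi}K=\Big(1-\frac\chi2\Big)V+\frac\chi2\cdot\frac{11}K.$$

Initially $V=1/K$, so $V\le11/K$ at all times. ∎

## 5. Regularized EM for the case of a fixed coefficient

The regular simplex has $\kappa=1$, so Algorithm 1 converges globally on it. The next theorem shows that this depends on varying the coefficient, as the experiments in [12] suggested.

**Theorem 5.** *Let the means form a regular simplex with unit edges and $K\ge4$. There is $c_0>0$, depending only on $K$, such that the following holds when $\rho,\varepsilon\le c_0$. For every constant $\lambda\ge0$, there is an open set of initializations from which one center owns three clusters forever if $\varepsilon=0$, and up to time $c_0/\varepsilon$ if $\varepsilon>0$.*

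For fixed $K$ and $d$, Theorem 1 needs only $O(\log^5(1/\varepsilon))$ expected iterations with the same perturbation.

**Proof.** Take the pattern with one merged set $S=\{1,2,3\}$ and three centers at $\theta_4$. Here $r_j=1/3$ for $j\in S$. Every lag of a center at a cluster outside its home is at least $2/3$.

Let $c_1$ be a small absolute constant. While every center is within $c_1$ of its position $b_k$, Lemma 1 gives
$$|m_k-b_k|\le5\rho,\qquad \pi_k\ge e^{-1/(20\sigma^2)}.\tag{14}$$

Case 1) $K\lambda\le e^{-1/(6\sigma^2)}$. By (14), $\beta_k\le e^{-1/(10\sigma^2)}$. So $|\mu_k^+-b_k|\le\varepsilon+O(\rho)\le c_1$, and the pattern persists forever.

Case 2) $K\lambda>e^{-1/(6\sigma^2)}$. Move one of the three centers at $\theta_4$, say center 1, to the new position $b_1=2c_S-\theta_4$. Now $\sum_kb_k=0$, so $\mu_k=b_k+z_k+\mathbb Ex$. Start within $c_0$ of these positions.

We have $|b_1-\theta_j|^2=1$ for $j\in S$, and $|b_1-\theta_j|^2\ge5/3$ otherwise. So the lag of center 1 at these positions is $2/3$. While all centers remain within $c_1$ of their positions, (14) holds for $k\ne1$, and $\pi_1\le e^{-3/(10\sigma^2)}$. Therefore, for $k\ne1$,
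$$\frac{1-\beta_1}{1-\beta_k}\le\frac{\pi_1}{K\lambda}+\frac{\pi_1}{\pi_k}\le\nu:=2e^{-1/(10\sigma^2)}.$$

Given the $\beta_k$ and $f_k$, the recursion (12) is linear. Write $z=z'+z''$, where $z''$ starts at zero and is driven only by the term $(1-\beta_1)f_1$. Lemma 6 applies to $z'$, and gives $|z_k'|=O(Kc_0)$ throughout the stated period.

For $z''$, put $\chi=\min_{k\ne1}(1-\beta_k)$ and $y_k=z_k''-\bar z''$. Since $\sum_ky_k=0$, we have $\sum_{k\ne1}|y_k|^2\ge\|y\|^2/K$, where $\|\cdot\|$ is the norm of $\mathbb R^{Kd}$. Also $\|y\|\le\|z''\|$ and $|f_1|\le4$. Hence
$$\|(z'')^+\|\le\Big(1-\frac\chi{2K}\Big)\|z''\|+4\nu\chi .$$
It follows that $\|z''\|\le8K\nu$ at all times. For small $c_0$, all centers therefore remain within $c_1$ of their positions, which closes the induction. ∎

## 6. Conclusion

This paper analyzed the stochastic multi-objective EM algorithm of [12], with a small perturbation, on well-separated, equally weighted mixtures. For almost every configuration of means, the sign of $g$ decides whether it quickly recovers the means from every initialization. It does so for generic mixtures with $K\le4$, for every $K$ when $\kappa<2$, and for all affinely independent means after whitening. The two thresholds are sharp, and no constant coefficient has the same guarantee. It remains open whether a similar result holds when the perturbation is smaller than the cluster radius, or at the moderate separations used in the experiments of [12].
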